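# A short convergence proof for two-step Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the semilocal convergence theorems of Argyros and Magreñán Ruiz for two versions of the two-step Newton method in Banach spaces, under Lipschitz and center-Lipschitz conditions on the derivative. A single inequality, preserved by both majorizing recurrences, replaces the recurrent functions and the changes of variables used before. We recover their convergence criteria, error bounds and uniqueness ball. For the method with a frozen derivative, the proof works under a strictly weaker criterion. An alternative hypothesis in the original statements, imposed at a later index, needs a correction, as we show by an example.

**AMS Subject Classification.** 65J15, 65H10, 49M15.

**Key Words.** Two-step Newton method, Banach space, center-Lipschitz condition, majorizing sequence, semilocal convergence.

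## 1 Introduction

Let $\mathcal X,\mathcal Y$ be Banach spaces, let $\mathcal D\subseteq\mathcal X$ be convex, and let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable. We seek a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

has two familiar two-step versions,

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(y_n)^{-1}F(y_n) \tag{1.3}$$

and

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{1.4}$$

For the semilocal analysis one assumes that $x_0\in\mathcal D$, that $F'(x_0)$ has a bounded inverse, and that for all $x,y\in\mathcal D$

$$\|F'(x_0)^{-1}F(x_0)\|\le\nu, \tag{1.5}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|, \tag{1.6}$$

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|, \tag{1.7}$$

where $0<L_0\le L$. We take $\nu>0$. (If $\nu=0$, all sequences below are constant, and the proof of uniqueness is unchanged.)

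Kantorovich's criterion for (1.2) is $L\nu\le\frac12$ [6]; short proofs appear in [4, 9]. Method (1.4) is treated by majorant functions in [1, 7], and the same criterion suffices for it [7, Corollary 3.1]. This criterion gains nothing from $L_0<L$. The main results of Argyros and Magreñán Ruiz [8, Theorems 4.1 and 5.1] do use $L_0$. They give convergence of (1.3) when

$$L_2\nu\le\tfrac12,\qquad L_2=\tfrac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big), \tag{1.8}$$

and of (1.4) when

$$L_5\nu\le\tfrac12,\qquad L_5=\tfrac14\Big(3L_0+L+\sqrt{(3L_0+L)^2+L(4L_0+L)}\Big), \tag{1.9}$$

provided $\mathcal D$ contains a suitable ball. See [2] for later work on two-step methods using restricted domains.

The difficulty lies in proving that a scalar majorizing sequence converges, and [8] offers two techniques for this. The first guesses a geometric rate and verifies it with two families of recurrent functions for each method. The second is the shortest earlier argument we know (compare [5] for Newton's method). It applies three successive substitutions and then computes the fixed points of the resulting recurrence. For (1.4), the substitutions in [8] end in a coupled recurrence that is not analysed there.

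Our proof uses neither technique. Put

$$a=L_0\nu,\qquad b=\tfrac12L\nu .$$

The criteria we work with are

$$a+\sqrt b\le1\qquad\text{for method (1.3)}, \tag{A}$$

$$a(1+b)+b\sqrt{2+b}\le1\qquad\text{for method (1.4)}. \tag{B}$$

Under them, direct substitution shows that the majorizing recurrences preserve the inequality

$$s_n-t_n\le\nu\,(1-L_0t_n), \tag{1.10}$$

and this is all that convergence requires. Condition (A) is equivalent to (1.8). Condition (B) is strictly weaker than (1.9). For $L_0=L$ it reads $L\nu\le\frac12$, whereas (1.9) reads $L\nu\le2/(4+\sqrt{21})=0.233\ldots$.

The idea of propagating the initial hypothesis from step to step is Kantorovich's [6], and invariant sets are used in [4]. The quotient bounded in (1.10) is, up to the factor $L_0$, the variable that the substitutions of [8] produce. The passage from scalars to operators is the classical majorant argument [6, 9], which we write out once for both methods. Our contribution is the direct verification of (1.10), and the criterion (B) that comes out of it.

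Sections 2 and 3 treat the majorizing sequences for (1.3) and (1.4). Section 4 proves semilocal convergence and, for completeness, local convergence. Section 5 gives two examples. The proof of the main result consists of Lemma 2.1, Lemma 3.1 and Theorem 4.1. The remarks match it with the statements in [8].

## 2 Majorizing sequences for two-step Newton method (1.3)

We list the terms $t_0,s_0,t_1,s_1,\dots$ of a majorizing sequence as $u_0,u_1,u_2,u_3,\dots$, and write

$$d_k=u_{k+1}-u_k,\qquad w_k=1-L_0u_k .$$

The sequence [8, (2.4)] for method (1.3) is then

$$u_0=0,\qquad d_0=\nu,\qquad d_{k+1}=\frac{Ld_k^2}{2w_{k+1}}. \tag{2.1}$$

**Lemma 2.1.** *If (A) holds, the sequence (2.1) satisfies $0<d_k\le\nu w_k$ for all $k$. In particular $w_k>0$, so $u_k$ increases to a limit $t^*\le1/L_0$.*

**Proof.** The claim holds for $k=0$. Put $q=1-a$, so that $q\ge\sqrt b>0$ by (A). If the claim holds for $k$, then $w_{k+1}=w_k-L_0d_k\ge qw_k>0$, and

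$$0<w_{k+1}d_{k+1}=\tfrac L2d_k^2\le\nu b\,w_k^2\le\nu q^2w_k^2\le\nu w_{k+1}^2 .$$

Divide by $w_{k+1}$. ∎

**Remark 2.2.** (a) Condition (A) is a quadratic inequality in $\sqrt\nu$, with solution

$$\sqrt\nu\le\frac{2}{\sqrt{L/2}+\sqrt{L/2+4L_0}} . \tag{2.2}$$

Squaring gives exactly (1.8).

(b) The geometric bounds of [8, Lemma 2.1] follow at once. By the proof above and (2.2),

$$\frac{d_{k+1}}{d_k}\le\frac bq\le\sqrt b\le\alpha:=\frac{2L}{L+\sqrt{L^2+8L_0L}}<1 .$$

Hence

$$d_k\le\alpha^k\nu,\qquad t^*-u_k\le\frac{\alpha^k\nu}{1-\alpha}. \tag{2.3}$$

## 3 Majorizing sequences for two-step Newton method (1.4)

In the same notation, the sequence [8, (3.4)] is given by $u_0=0$, $d_0=\nu$ and, for even $k$,

$$d_{k+1}=\frac{Ld_k^2}{2w_k},\qquad d_{k+2}=\frac{L(2d_k+d_{k+1})\,d_{k+1}}{2w_{k+2}}. \tag{3.1}$$

**Lemma 3.1.** *If (B) holds, the sequence (3.1) satisfies $0<d_k\le\nu w_k$ for all even $k$, and $u_k$ increases strictly to a limit $t^*\le1/L_0$.*

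**Proof.** The inequality holds for $k=0$. Put $q=1-a(1+b)$, so that $q\ge b\sqrt{2+b}>0$ by (B). If the inequality holds for an even $k$, then $0<d_{k+1}\le bd_k$. Hence $w_{k+2}=w_k-L_0(d_k+d_{k+1})\ge qw_k>0$, and

$$0<w_{k+2}d_{k+2}\le\tfrac L2(2+b)\,b\,d_k^2\le\nu b^2(2+b)\,w_k^2\le\nu q^2w_k^2\le\nu w_{k+2}^2 .$$

Dividing by $w_{k+2}$ completes the induction. Thus all increments are positive, and $u_k<1/L_0$ for every even $k$. ∎

**Remark 3.2.** (a) Clearing the square root turns (1.9) into $L(4L_0+L)\nu^2+4(3L_0+L)\nu\le4$, that is,

$$a(3+2b)+b(2+b)\le1. \tag{3.2}$$

Each term on the left is larger than the corresponding term of (B). So (1.9) implies (B), but not conversely.

(b) The proof of Lemma 3.1 gives $d_{k+1}\le bd_k$ and $d_{k+2}\le b(2+b)d_{k+1}/q$ for even $k$. Inequality (3.2) says that $q\ge(2+b)(a+b)$, and it implies $a+b\le1$. Under (1.9) both ratios are therefore at most $\alpha:=b/(a+b)=L/(2L_0+L)$. So (2.3) holds with this $\alpha$, which gives the bounds of [8, Lemma 3.1].

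**Remark 3.3.** Conditions (A) and (B) are also necessary for (2.1) and (3.1), respectively, to be well defined and increasing.

To see this, suppose the sequence increases, so that all denominators are positive. Regard $q$ as a function of $\nu$. For (2.1) put $\theta_n=d_n/w_n$ and $g(\nu)=b/q^2$. For (3.1) put $\theta_n=d_{2n}/w_{2n}$ and $g(\nu)=b^2(2+b)/q^2$. In both cases the recurrence gives

$$\theta_0=\nu,\qquad q(\theta_n)>0,\qquad\theta_{n+1}=g(\theta_n)\,\theta_n ,$$

and $g$ increases on the interval of positive numbers where $q>0$. If the criterion fails, then $g(\nu)>1$, so $\theta_n\ge g(\nu)^n\nu\to\infty$. This contradicts $q(\theta_n)>0$.

## 4 Convergence of two-step Newton methods (1.3) and (1.4)

We write $\bar U(x,r)$ for the closed ball with center $x$ and radius $r$. List the iterates $x_0,y_0,x_1,y_1,\dots$ as $z_0,z_1,z_2,z_3,\dots$. Both methods take the form

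$$z_{k+1}=z_k-F'(z_{j(k)})^{-1}F(z_k), \tag{4.1}$$

with $j(k)=k$ for (1.3) and $j(k)=2\lfloor k/2\rfloor$ for (1.4). Likewise, (2.1) and (3.1) are the case $K_k\equiv L$ of

$$u_0=0,\qquad d_0=\nu,\qquad d_{k+1}=\frac{K_k\big(u_k-u_{j(k)}+\frac12d_k\big)d_k}{w_{j(k+1)}}. \tag{4.2}$$

Let $\bar u_k,\bar d_k,\bar w_k$ denote the sharper sequences obtained from (4.2) by taking $K_k=L_0$ when $j(k)=0$, and $K_k=L$ otherwise. While its denominator is positive, the right side of (4.2) is nondecreasing in $K_k,d_0,\dots,d_k$. Under (A) or (B), respectively, Lemmas 2.1 and 3.1 and induction therefore give $0<\bar d_k\le d_k$ and $\bar w_k\ge w_k>0$. Thus $\bar u_k$ increases to a limit $\bar t^*\le t^*$.

**Theorem 4.1.** *Let $F:\mathcal D\to\mathcal Y$ be Fréchet differentiable on the convex set $\mathcal D$ and satisfy (1.5)–(1.7). Assume (A) for method (1.3), or (B) for method (1.4), and suppose that $\bar U(x_0,\bar t^*)\subseteq\mathcal D$.*

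*Then the iterates are well defined, lie in $\bar U(x_0,\bar t^*)$, and converge to a solution $x^*$ of (1.1). For all $k\ge0$,*

$$\|z_{k+1}-z_k\|\le\bar d_k\le d_k,\qquad\|z_k-x^*\|\le\bar t^*-\bar u_k\le t^*-u_k. \tag{4.3}$$

*If $r\ge\bar t^*$ and $L_0(\bar t^*+r)<2$, then $x^*$ is the only solution in $\mathcal D\cap\bar U(x_0,r)$.*

**Proof.** Replacing $F$ by $F'(x_0)^{-1}F$ does not change the iterates, so we assume $F'(x_0)=I$. By (1.7) and the Neumann series, $F'(p)$ is invertible whenever $p\in\mathcal D$ and $L_0\|p-x_0\|<1$, with

$$\|F'(p)^{-1}\|\le\frac1{1-L_0\|p-x_0\|}. \tag{4.4}$$

For $p,y,z\in\mathcal D$, integrating $F'-F'(p)$ along the segment from $y$ to $z$ gives

$$\|F(z)-F(y)-F'(p)(z-y)\|\le L\big(\|y-p\|+\tfrac12\|z-y\|\big)\|z-y\|, \tag{4.5}$$

where $L_0$ may replace $L$ if $p=x_0$.

By (1.5), $\|z_1-z_0\|\le\bar d_0$. Suppose that $z_0,\dots,z_{k+1}$ are defined and that $\|z_{i+1}-z_i\|\le\bar d_i$ for $i\le k$. Then $\|z_m-z_i\|\le\bar u_m-\bar u_i$ for $i\le m\le k+1$. So these points lie in $\bar U(x_0,\bar t^*)$, and $\|F'(z_m)^{-1}\|\le1/\bar w_m$ by (4.4).

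Apply (4.5) with $(p,y,z)=(z_{j(k)},z_k,z_{k+1})$. By (4.1) its left side is $\|F(z_{k+1})\|$, so

$$\|F(z_{k+1})\|\le K_k\big(\bar u_k-\bar u_{j(k)}+\tfrac12\bar d_k\big)\bar d_k=\bar w_{j(k+1)}\,\bar d_{k+1}. \tag{4.6}$$

Hence $z_{k+2}$ is defined and $\|z_{k+2}-z_{k+1}\|\le\bar d_{k+1}$, which completes the induction.

Since $\sum\bar d_k=\bar t^*<\infty$, the iterates converge to some $x^*\in\bar U(x_0,\bar t^*)$, and summing the tails gives (4.3). By (4.6), $\|F(z_{k+1})\|\le\bar d_{k+1}\to0$, so $F(x^*)=0$.

Finally, let $y^*\in\mathcal D\cap\bar U(x_0,r)$ be a solution and put $v=y^*-x^*$. By (1.7),

$$\|v\|=\Big\|\int_0^1\big(I-F'(x^*+\tau v)\big)v\,d\tau\Big\|\le\tfrac12L_0(\bar t^*+r)\|v\| ,$$

which forces $v=0$. ∎

**Remark 4.2.** (a) By Remarks 2.2(a) and 3.2(a), and since $\bar t^*\le t^*$, Theorem 4.1 contains Theorems 4.1 and 5.1 of [8] under their criteria (1.8) and (1.9). The error bounds there are expressed through the refined sequences [8, (2.37) and (3.28)]. The first of these is our $\bar u_k$. The second keeps $L$ in one term where we have $L_0$, so by the same monotonicity its increments lie between $\bar d_k$ and $d_k$. Thus (4.3) implies both sets of bounds.

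(b) The theorems in [8] also allow an alternative hypothesis, taken from Lemmas 2.4 and 3.4 there. It asks that for some $N$

$$t_0<s_0<\dots<s_N<t_{N+1}<1/L_0,\qquad L_i(s_N-t_N)\le\tfrac12, \tag{4.7}$$

with $i=2$ for (1.3) and $i=5$ for (1.4). For $N=0$ the last inequality is (1.8) or (1.9). For general $N$, (4.7) does not even guarantee that a solution exists (Example 2).

The remedy is to replace $\frac12$ by $\frac12(1-L_0t_N)$. The induction in Lemma 2.1 or 3.1 can then start at $k=2N$, with $d_{2N}/w_{2N}$ in place of $\nu$, and it shows that the whole sequence increases. By Remark 3.3, whenever the sequence increases, (A) or (B) holds. So Theorem 4.1 covers the corrected hypothesis, and indeed every case in which the conclusions of those two lemmas are true.

(c) The conclusions of Theorem 4.1 about barred quantities need (A) only to ensure that $\bar w_k>0$ for all $k$. For (1.3) with $a<1$, we may instead run the induction of Lemma 2.1 on the barred sequence from $k=1$. This replaces $\nu$ by $\bar d_1/\bar w_1=L_0/(2\mu^2)$, where $\mu=1/\nu-L_0$. Condition (A) becomes $L_0^2+\sqrt{L_0L}\,\mu\le2\mu^2$, that is,

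$$\tfrac18\Big(4L_0+\sqrt{L_0L}+\sqrt{L_0L+8L_0^2}\Big)\nu\le\tfrac12 .$$

This is the criterion of Argyros and Hilout [3], to which [8, (1.12)] refers.

The same two estimates give the local convergence radii of [8], by the usual argument.

**Theorem 4.3.** *Let $F(x^*)=0$, and let $F'(x^*)$ have a bounded inverse. Assume (1.6) and (1.7) with $x^*,l,l_0$ in place of $x_0,L,L_0$. Put $R=2/(2l_0+\kappa l)$, where $\kappa=1$ for (1.3) and $\kappa=5$ for (1.4).*

*If $\bar U(x^*,R)\subseteq\mathcal D$ and $\|x_0-x^*\|<R$, then the iterates are well defined and converge to $x^*$. The errors $e_k=\|z_k-x^*\|$ satisfy*

$$e_{k+1}\le\frac{l\,\big(e_k+2\|z_k-z_{j(k)}\|\big)\,e_k}{2(1-l_0e_{j(k)})}. \tag{4.8}$$

**Proof.** Normalize $F'(x^*)=I$, so that (4.4) and (4.5) hold with $x^*,l,l_0$. Since $e_0<R$, the number $\gamma=\kappa le_0/(2(1-l_0e_0))$ lies in $[0,1)$. Suppose that $e_0,\dots,e_k\le e_0$, and put $p=z_{j(k)}$. Then $F'(p)$ is invertible, and

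$$F'(p)(z_{k+1}-x^*)=F(x^*)-F(z_k)-F'(p)(x^*-z_k).$$

Now (4.4) and (4.5) give (4.8). The bracket in its numerator is at most $\kappa e_0$, so $e_{k+1}\le\gamma e_k$. The result follows by induction. ∎

When $j(k)=0$ we have $p=x_0$. In that case $l$ may be replaced in (4.8) by any $l_1$ such that $\|F'(x^*)^{-1}(F'(x)-F'(x_0))\|\le l_1\|x-x_0\|$ on $\mathcal D$.

## 5 Numerical examples

**Example 1: Semilocal convergence of method (1.4) under (B).** Take $F(x)=x^3-0.49$, $x_0=1$ and $\mathcal D=[0.5,1.5]$. This problem is used in [8] for method (1.3). Here $\nu=0.17$, $L=3$ and $L_0=2.5$, so $a=0.425$ and $b=0.255$.

Kantorovich's criterion fails, since $L\nu=0.51$. So does (1.9), since the left side of (3.2) exceeds $2$. The left side of (B), however, is $0.916\ldots$. The first two bounds in Remark 3.2(b) give $d_{k+1}\le0.255\,d_k$ and $d_{k+2}\le0.32\,d_k$ for even $k$. Hence $t^*\le1.255\cdot0.17/0.68<0.5$, and Theorem 4.1 shows that method (1.4) converges.

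**Example 2: Hypothesis (4.7) is not sufficient.** Take $F(x)=\frac12x^2-x+\nu$ on $\mathcal D=\mathbb R$ and $x_0=0$. Then $L_0=L=L_2=1$ and $L_5=(4+\sqrt{21})/4<\frac94$. For $\nu=\frac12$, the terms $(t_0,s_0,t_1,s_1,t_2)$ of (2.1) and (3.1) are, respectively,

$$\big(0,\tfrac12,\tfrac34,\tfrac78,\tfrac{15}{16}\big)\qquad\text{and}\qquad\big(0,\tfrac12,\tfrac58,\tfrac{13}{16},\tfrac{55}{64}\big).$$

In the first case $L_2(s_1-t_1)=\frac18$, and in the second $L_5(s_1-t_1)<\frac{27}{64}$. So all the inequalities in (4.7) hold strictly with $N=1$. By continuity they still hold for $\nu$ slightly larger than $\frac12$, when $F$ has no real zero.
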